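# Smooth Sensitivity in High Dimensions: Tight Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Smooth sensitivity lets a private mechanism adapt its noise to the dataset. The choice of noise is well studied for real-valued queries. For queries with values in $\mathbb R^d$, it has been open how the error must grow with $d$.

We answer this question in the Euclidean norm, for mechanisms that see the data through the query value and a $\gamma$-smooth bound on its local sensitivity. Fix $\gamma$ and the privacy parameters, and measure the error in units of the smooth bound. Under $\mu$-Gaussian or $(\mu^2/2)$-concentrated privacy with $\gamma\le\mu\le1$, the optimal error is $\Theta(e^{d\gamma^2/\mu^2})$. Under $(\varepsilon,\delta)$-privacy with $\gamma\le\varepsilon\le1$ and $0<\delta\le\varepsilon/1000$, it is $\Theta(\sqrt d)$.

Under Rényi privacy of order $\alpha$ there is a phase transition. Let $\theta=\gamma/\ln\frac{\alpha}{\alpha-1}$. The optimal error is $\Theta(\sqrt d)$ for $\theta<\frac12$, $\Theta(\sqrt{d\log d})$ for $\theta=\frac12$, and $\Theta(d^\theta)$ for $\theta>\frac12$. Explicit noise distributions attain all of these rates. The lower bounds do not assume that the mechanism adds noise.

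## 1 Introduction

The smooth sensitivity framework of Nissim, Raskhodnikova and Smith [12] releases a query value $q(D)$ with noise proportional to a bound $S(D)$ on the local sensitivity. The bound may change by a factor of at most $e^\gamma$ between neighboring datasets. A larger $\gamma$ can make $S(D)$ much smaller, but the noise must then hide a larger change of scale.

Hladík and Tětek [10] studied this tradeoff for a real-valued query under pure differential privacy (DP). Their PolyPlace noise works for every $\gamma<\varepsilon$ and tends to Laplace noise as $\gamma\to0$. In one dimension, adapting to the data is therefore nearly free when $\gamma$ is small compared with $\varepsilon$.

Vector-valued queries are much less well understood. The analysis of Gaussian noise in [12] requires $\gamma=O(\varepsilon/(d+\ln\frac1\delta))$, which pushes $S(D)$ towards the global sensitivity as $d$ grows. The survey of Cummings et al. [6] lists two related open problems. One is to characterize the dimension dependence of smooth sensitivity mechanisms. The other is to account for their privacy under finer notions such as Rényi DP.

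We determine the dimension dependence under concentrated, Gaussian, Rényi and approximate DP, with upper and lower bounds that match up to constant factors.

**Theorem 1** (Informal version of Theorem 7). *Consider mechanisms that receive $q(D)\in\mathbb R^d$ and a $\gamma$-smooth bound $S(D)$. The best possible median Euclidean error, divided by $S(D)$, has the following order.*

| Privacy notion | Assumptions | Optimal error |
|---|---|---|
| $\mu$-GDP or $\frac{\mu^2}2$-zCDP | $\gamma\le\mu\le1$ | $\min\{\sqrt d/\mu,\ 1/\gamma\}\cdot e^{d\gamma^2/\mu^2}$ |
| $(\alpha,\varepsilon)$-RDP | $\theta<1/2$ | $\sqrt d$ |
| $(\alpha,\varepsilon)$-RDP | $\theta=1/2$ | $\sqrt{d\log d}$ |
| $(\alpha,\varepsilon)$-RDP | $\theta>1/2$ | $d^{\theta}$ |
| $(\varepsilon,\delta)$-DP | $\gamma\le\varepsilon\le1$, $0<\delta\le\frac{\varepsilon}{1000}$, $d\ge4\ell+1$ | $\frac{\sqrt{d\ell}}{\varepsilon}\,(\varepsilon/\delta)^{\gamma/\varepsilon}$ |

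*Here $\theta=\gamma/\ln\frac\alpha{\alpha-1}$ and $\ell=\min\{\varepsilon/\gamma,\ln(\varepsilon/\delta)\}$. In the Rényi rows, $d\ge2$ and the constants depend on $\alpha,\varepsilon,\gamma$. In the other rows the constants are absolute.*

With global sensitivity, all of these notions give error $\Theta(\sqrt d)$ through the Gaussian mechanism. Smooth sensitivity separates them. Under concentrated privacy, the error of the Gaussian mechanism can be matched up to a constant exactly when $\gamma=O(\mu/\sqrt d)$. Under Rényi privacy, a dimension-independent $\gamma$ suffices exactly for the orders $\alpha<1/(1-e^{-2\gamma})$. Above this order the error is polynomially larger, and no fixed increase of $\varepsilon$ changes the exponent.

#### Smooth Sensitivity vs. Query-Specific Mechanisms

Our lower bounds allow bias, arbitrary dependence on $q(D)$ and $S(D)$, and unlimited computation. They can also be read as lower bounds against all mechanisms for one particular query and adjacency relation (Section 2.1).

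They do not say that every query is hard. A mechanism that knows more about the query, such as the inverse sensitivity mechanism [1] or the piecewise Laplace mechanism [8], may do better on it. We determine the limits of the generic, oracle-based approach advocated in [10].

### 1.1 Technical Overview

We start with the intuition. Let $F(r)$ be the probability that the noise has norm at most $r$. Hiding a shift forces the noise to be spread out, so $F(r)$ behaves like $r^d$ for small $r$. Dividing $r$ by $e^\gamma$ then divides $F$ by $e^{\gamma d}$. But dividing $r$ by $e^\gamma$ is also the effect of moving to a neighbor with a larger scale, and privacy permits so large a ratio only for very unlikely events.

The error is thus governed by the number of steps between the median and such events. Each step costs a factor $e^\gamma$.

- Under concentrated privacy, about $\gamma d/\mu^2$ steps are needed.
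- Under Rényi privacy, one step can multiply $\ln(1/F)$ by $\alpha/(\alpha-1)$. The number of steps is logarithmic in $d$, which gives $d^\theta$.
- Under approximate privacy, about $\ln(\varepsilon/\delta)/\varepsilon$ steps are needed.

We turn this into lower bounds by testing the mechanism on balls and half-cylinders. The half-cylinders capture the fact that $d-1$ coordinates reveal the noise level in the remaining one.

For the upper bounds, we follow an insight of [10]: shift and scale should not receive fixed shares of the budget. In our setting, fixed shares would spoil the exponents. Under Gaussian privacy, we flatten a log-normal density near the origin so that shifts need only a vanishing share. Under the other two notions, we draw a random noise level and let the shares depend on it. At $\theta=\frac12$, each of $\Theta(\log d)$ levels contributes equally to the cost of a shift. This produces the factor $\sqrt{\log d}$ in both bounds.

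### 1.2 Related Work

The closest earlier work is by Bun and Steinke [4]. For $d=1$, they give log-normal scale mixtures that satisfy concentrated DP, and they prove lower bounds on the noise. Our first distribution is a $d$-dimensional relative of their uniform log-normal distribution. Qiu, Xiao and Yang [13] give a Rényi DP smooth sensitivity mechanism for vector queries. The recent paper [17] names a multidimensional extension of PolyPlace as a next step. We know of no earlier matching bounds in $d$ for these privacy notions.

Under approximate DP, it is a standard idea to release a noisy upper bound on the sensitivity and then calibrate the noise to it [15, Section 3.4]. This already gives the order $\sqrt d$. Our contribution in that case is the tight dependence on $\gamma$, $\varepsilon$ and $\delta$. As $\gamma\to0$, it becomes the familiar rate for global sensitivity (compare [14]).

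Our reduction to additive noise is a Hunt–Stein averaging argument, related to the reduction for linear queries in [2]. Our ball estimate refines the packing method of [9], which was applied to concentrated DP in [3].

## 2 Preliminaries

### 2.1 Differential Privacy

Fix a symmetric adjacency relation $\sim$ on datasets. Let $\Phi$ be the standard normal distribution function and $D_\alpha$ the Rényi divergence. Each condition below is required for the output laws $P,P'$ of all adjacent inputs and for all events $E$.

- $(\varepsilon,\delta)$-DP: $P(E)\le e^\varepsilon P'(E)+\delta$.
- $(\alpha,\varepsilon)$-RDP [11]: $D_\alpha(P\|P')\le\varepsilon$.
- $\rho$-zCDP [3]: $D_\alpha(P\|P')\le\alpha\rho$ for all $\alpha>1$.
- $\mu$-GDP [7]: $P(E)\le\Phi(\Phi^{-1}(P'(E))+\mu)$.

We call two laws *$\mu$-close* if the last inequality holds in both directions. Closeness parameters add along a chain of laws. Also, $\mu$-GDP implies $(\mu^2/2)$-zCDP [7].

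Norms of vectors are Euclidean, and $B(c,r)$ is the closed ball. A positive function $S$ is a *$\gamma$-smooth bound* for $q$ if $\|q(D)-q(D')\|\le S(D)$ and $S(D)\le e^\gamma S(D')$ whenever $D\sim D'$.

**Definition 2.** A *smooth sensitivity mechanism* is a Markov kernel $M$ from $\mathbb R^d\times(0,\infty)$ to $\mathbb R^d$, to be run on $(q(D),S(D))$. Its privacy is measured with respect to the relation
$$(x,s)\sim(x',s')\iff \|x-x'\|\le\min\{s,s'\}\ \text{ and }\ |\ln(s'/s)|\le\gamma .$$
Its *error* is the infimum of all $A$ such that $\Pr[\|M(x,s)-x\|\le As]\ge\frac12$ for every $(x,s)$. We write $\mathrm{Opt}$ for the infimum of the error over all mechanisms satisfying the privacy notion under discussion.

This requirement says exactly that $M$ is private for every query and every $\gamma$-smooth bound. Indeed, each adjacent pair already arises on a space of two datasets.

We can also take the pairs $(x,s)$ themselves as the datasets, with $q(x,s)=x$. The $\gamma$-smooth sensitivity of this query is exactly $s$, and every mechanism for it has the form in Definition 2.

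### 2.2 Probability

For $\alpha>1$, write $\beta=\alpha/(\alpha-1)$ and
$$R(p\|p')=\Big(\int p^\alpha (p')^{1-\alpha}\Big)^{1/\alpha}.$$
For output densities, $(\alpha,\varepsilon)$-RDP means $R(p\|p')\le e^{\varepsilon/\beta}$. Let $\mathcal N(x,v)$ be the Gaussian density with mean $x$ and covariance $v$ times the identity. The first fact is standard.

**Fact 3.** *The function $R$ is subadditive in $p$ and nonincreasing in $p'$. The function $R^\alpha$ is jointly convex and homogeneous of degree one. Moreover,*
$$R(\mathcal N(x,v)\|\mathcal N(x',v))=\exp\big((\alpha-1)\|x-x'\|^2/(2v)\big).$$

We use the subgaussian norm $\|Y\|_{\psi_2}=\inf\{K:\mathbb E e^{Y^2/K^2}\le2\}$. A coordinate of a uniformly random unit vector has norm $O(1/\sqrt d)$ [16, Theorem 3.4.6]. The indicator of an event of probability $p$ has norm $1/\sqrt{\ln(1+1/p)}$. The next two facts are proved in Appendix A.

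**Fact 4.** *Let $Z$ have a positive $C^1$ density $f$ with $\nabla\ln f$ bounded. Then $Z$ and $Z+v$ are $C\|\langle\nabla\ln f(Z),v\rangle\|_{\psi_2}$-close, where $C$ is an absolute constant.*

**Fact 5.** *Let $X$ have a positive density $h$ on $\mathbb R$. Suppose $\ln h$ is $C^1$ and piecewise $C^2$, with $-\sigma^{-2}\le(\ln h)''\le0$. Then $X$ and $X+\lambda$ are $(|\lambda|/\sigma)$-close.*

## 3 Optimal Smooth Sensitivity Mechanisms

All our mechanisms have the form $M(x,s)=x+sZ$. Below, $G$ is an independent standard Gaussian vector in $\mathbb R^d$, and $t_+=\max\{t,0\}$.

**Definition 6.** We use three noise distributions.

**(C)** Let $\xi=d\gamma^2/\mu^2$. If $\xi<1$, first increase $\gamma$ to $\mu/\sqrt d$, so that $\xi=1$. Put $\sigma=(\gamma/\mu)(1+1/\xi)$ and $r_0=C_0/\gamma$, where $C_0$ is a large absolute constant. The noise $Z_{\mathrm C}$ has density
$$f(z)\propto\exp\Big(-\frac{(\ln(\|z\|/r_0))_+^2}{2\sigma^2}\Big).$$

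**(R)** Let $\theta=\gamma/\ln\beta$ and $\chi(w)=w\int_1^wt^{2\theta-2}\,dt$. For constants $K\ge1$ and $w_0\in(0,1)$, put
$$N=Kd,\qquad \kappa=\frac1{2\chi'(N)},\qquad g(w)=w+\sqrt w-\kappa\chi(w),\qquad \tau(w)=\frac{2\kappa\chi(\beta)}{\alpha}\,w^{2\theta}.$$
Let $W\in(0,N]$ have density $h(w)=H^{-1}\exp(-g(w)-\sqrt{w_0/w})$ with respect to $dw/w$, where $H$ normalizes. Set $Z_{\mathrm R}=G/\sqrt{\tau(W)}$.

**(A)** Let $\omega=\varepsilon/\gamma$, $L=\ln(7\varepsilon/\delta)$ and $\psi(u)=\omega(u-1+e^{-u/2})$. Let $U\ge0$ have density proportional to $e^{-|\psi(u)-L|}$. Set $Z_{\mathrm A}=\sigma_0e^UG$, where $\sigma_0=16\sqrt{\min\{\omega,L\}}/\varepsilon$.

Each of these distributions is optimal for its privacy notion, up to a constant factor.

**Theorem 7.**

1. *Let $0<\gamma\le\mu\le1$ and $d\ge1$. Under $\mu$-GDP, and also under $(\mu^2/2)$-zCDP,*
$$\mathrm{Opt}=\Theta\big(\min\{\sqrt d/\mu,\,1/\gamma\}\,e^{d\gamma^2/\mu^2}\big),$$
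*with absolute constants.*

2. *Let $\alpha>1$, $\varepsilon,\gamma>0$, $d\ge2$ and $\theta=\gamma/\ln\frac{\alpha}{\alpha-1}$. Under $(\alpha,\varepsilon)$-RDP,*
$$\mathrm{Opt}=\begin{cases}\Theta(\sqrt d)&\text{if }\theta<1/2,\\ \Theta(\sqrt{d\log d})&\text{if }\theta=1/2,\\ \Theta(d^\theta)&\text{if }\theta>1/2,\end{cases}$$
*with constants that depend only on $\alpha,\varepsilon,\gamma$.*

3. *Let $0<\gamma\le\varepsilon\le1$, $0<\delta\le\varepsilon/1000$, $\ell=\min\{\varepsilon/\gamma,\ln(\varepsilon/\delta)\}$ and $d\ge4\ell+1$. Under $(\varepsilon,\delta)$-DP,*
$$\mathrm{Opt}=\Theta\Big(\frac{\sqrt{d\ell}}{\varepsilon}\Big(\frac\varepsilon\delta\Big)^{\gamma/\varepsilon}\Big),$$
*with absolute constants.*

*The same bounds hold for root mean squared error in parts 1 and 2, and in part 3 when $\gamma\le\varepsilon/3$.*

*Proof.* Lemmas 8, 9 and 10 prove privacy, and Lemma 11 bounds the errors. The lower bounds are Lemmas 15, 16 and 17. In part 1, the upper bound is for GDP and the lower bound is for the weaker zCDP, so both apply to both notions. By Markov's inequality, the error of Definition 2 is at most $\sqrt2$ times the worst-case root mean squared error in units of $s$. Hence the lower bounds also apply to the latter. ∎

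### 3.1 Proving Privacy

Each lemma assumes the parameter range of the corresponding part of Theorem 7. We fix $(x,s)\sim(x',s')$ and write $s'=e^\lambda s$, so $|\lambda|\le\gamma$.

**Lemma 8.** *For a large enough absolute constant $C_0$, the mechanism $x+sZ_{\mathrm C}$ is $\mu$-GDP.*

*Proof.* Increasing $\gamma$ only adds adjacent pairs, so assume $\xi\ge1$. By symmetry, assume $s\le s'$. We pass from $(x,s)$ to $(x',s)$ and then to $(x',s')$.

Write $Z_{\mathrm C}=r_0e^X\Theta$. Here $\Theta$ is a uniformly random unit vector, and $X$ is independent of it with density
$$h(t)\propto\exp\big(d\,t-t_+^2/(2\sigma^2)\big).$$
The mode of $X$ is $m=d\sigma^2=\xi+2+1/\xi$.

The change of scale translates $X$ by $\lambda$. By Fact 5, it costs at most $\gamma/\sigma=\mu-\mu/(\xi+1)$.

It remains to show that shifting $Z_{\mathrm C}$ by $v$, with $\|v\|\le1$, costs at most $\mu/(\xi+1)$. For $t>0$ we have $te^{-t}\le\min\{1,1/t\}$. Therefore
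$$|\langle\nabla\ln f(Z_{\mathrm C}),v\rangle|=\frac{X_+e^{-X}|\langle\Theta,v\rangle|}{\sigma^2r_0}\le\frac1{\sigma^2r_0}\Big(\frac{2|\langle\Theta,v\rangle|}m+\mathbf 1\{X<m/2\}\Big).$$
By log-concavity, every $t\le m/2$ satisfies
$$\frac{h(t)}{h(t+m/2)}\le \frac{h(m/2)}{h(m)}=e^{-md/8}.$$
Thus $\Pr[X<m/2]\le e^{-md/8}$. Both terms in the parentheses above have $\psi_2$-norm $O(1/\sqrt{md})$. By Fact 4, the shift costs
$$O\Big(\frac1{\sigma^2r_0\sqrt{md}}\Big)=O\Big(\frac{\gamma\sqrt d}{C_0m^{3/2}}\Big)=O\Big(\frac{\mu}{C_0\xi}\Big),$$
where we used $\gamma\sqrt d=\mu\sqrt\xi$ and $m\ge\xi$. For large $C_0$, this is at most $\mu/(\xi+1)$. ∎

**Lemma 9.** *There are $w_0$ and $K$, depending only on $\alpha,\varepsilon,\gamma$, such that for every $d$ we have $H\ge1$ and the mechanism $x+sZ_{\mathrm R}$ is $(\alpha,\varepsilon)$-RDP.*

*Proof.* We first record properties of $\chi$ and $g$. Direct computation gives $\chi(0+)=0$, $\chi'(1)=1$, and
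$$\chi'(w)=\frac{\chi(w)}w+w^{2\theta-1},\qquad \chi''(w)=2\theta w^{2\theta-2},\qquad \chi(\beta w)-\beta\chi(w)=\chi(\beta)w^{2\theta}.$$
It follows that $\kappa\le\frac12$ and $\tau(N)\le\chi(\beta)N/\alpha$. Since $\chi'$ increases, $g'\ge\frac12$ on $(0,N]$, and so $g(w)\ge w/2$ there. Also $g(w)\le2w$ on $[1,N]$.

Put $c_0=\alpha-(\alpha-1)\sqrt\beta>0$. Using $(\alpha-1)\beta=\alpha$, we obtain the identity for which $g$ was designed:
$$\alpha g(w)-(\alpha-1)g(\beta w)=c_0\sqrt w+\tfrac12\alpha(\alpha-1)\tau(w).\tag{1}$$

Let $p,p'$ be the output densities at $(x,s)$ and $(x',s')$. Split $p=p_1+p_2$ according to whether $W\le N/\beta$ or $W>N/\beta$. Let $b=e^{\lambda/\theta}$, which lies in $[1/\beta,\beta]$. Level $w$ at scale $s$ has the same variance as level $bw$ at scale $s'$.

*The main part.* Match each $w\le N/\beta$ with $bw\le N$. Since $\|x-x'\|\le s$, Fact 3 gives
$$R(p_1\|p')^\alpha\le\int_0^{N/\beta}h(w)^\alpha h(bw)^{1-\alpha}e^{\alpha(\alpha-1)\tau(w)/2}\,\frac{dw}w .$$
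Now use $g(bw)\le g(\beta w)$, identity (1), and $b^{-1/2}\le\sqrt\beta$. We get
$$R(p_1\|p')^\alpha\le\frac1H\int_0^\infty e^{-c_0\sqrt w-c_0\sqrt{w_0/w}}\,\frac{dw}w\le\frac{\ln(1/w_0)+C_1}{H}.$$
On $(0,1]$ we have $g(w)\le w+\sqrt w+|\chi(w)|/2$, and $\int_0^1|\chi(w)|\,dw/w=1/(2\theta)$. Hence
$$H\ge\int_{w_0}^1\Big(1-g(w)-\sqrt{w_0/w}\Big)\frac{dw}w\ge\ln(1/w_0)-C_2.$$
The constants $C_1,C_2$ depend only on $\alpha$ and $\gamma$. We can therefore fix $w_0$, independently of $K$ and $d$, so that $H\ge1$ and $R(p_1\|p')\le e^{\varepsilon/(2\beta)}$.

*The remaining part.* Fix $\eta\in(0,\beta^{-2}]$ with
$$2\eta+\tfrac12\chi(\beta)\eta^{2\theta}\le\frac1{4\beta},$$
and take $K\ge e/\eta$. We compare $p_2$ with the part of $p'$ that comes from levels $w'\in[\eta N/e,\eta N]$. Their respective masses $m_2$ and $m'$ satisfy
$$m_2\le H^{-1}e^{-N/(2\beta)}\ln\beta,\qquad m'\ge H^{-1}e^{-2\eta N-1}.$$

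Take a Gaussian component from each, with variances $v=s^2/\tau(w)$ and $v'=s'^2/\tau(w')$. Then
$$v'/v=(bw/w')^{2\theta}\in[1,(e\beta/\eta)^{2\theta}].$$
Pointwise, $\mathcal N(x,v)\le(v'/v)^{d/2}\mathcal N(x,v')$. Also $\|x-x'\|^2/v'\le\tau(\eta N)\le\eta^{2\theta}\chi(\beta)N/\alpha$. Thus
$$R(\mathcal N(x,v)\|\mathcal N(x',v'))\le(e\beta/\eta)^{\theta d}\,e^{\chi(\beta)\eta^{2\theta}N/2}.$$
By joint convexity, $R(p_2\|p')$ is at most $m_2(m')^{-1/\beta}$ times this bound. So
$$R(p_2\|p')\le e\ln\beta\cdot\Big(e^{-K/(4\beta)}(e\beta/\eta)^\theta\Big)^d.$$
For large $K$, this is at most $e^{\varepsilon/\beta}-e^{\varepsilon/(2\beta)}$ for all $d\ge1$. Subadditivity now gives $R(p\|p')\le e^{\varepsilon/\beta}$. ∎

**Lemma 10.** *For every $d$, the mechanism $x+sZ_{\mathrm A}$ is $(\varepsilon,\delta)$-DP.*

*Proof.* Let $h$ be the density of $U$. The derivative $\psi'(u)=\omega(1-\frac12e^{-u/2})$ is increasing and lies in $[\omega/2,\omega]$. Consequently,
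$$\psi(U)\text{ has density at most }2e^{-|w-L|}\text{ at each }w\ge0.\tag{2}$$

Level $u$ at scale $s$ has the same variance as level $u-\lambda$ at scale $s'$. Put $\varepsilon_u=\varepsilon e^{-u/2}/4$. For $u\ge\gamma$,
$$\ln\frac{h(u)}{h(u-\lambda)}\le\gamma\psi'(u+\gamma)\le\varepsilon-\varepsilon_u.\tag{3}$$

We spend the remaining budget $\varepsilon_u$ on the shift. Let $P_u,P_u'$ be the two Gaussians with this common variance. Their means are at most $\eta_u=e^{-u}/\sigma_0$ standard deviations apart. Their privacy loss is therefore distributed as $\eta G_1+\eta^2/2$ for some $\eta\le\eta_u$. Since $\eta_u^2\le\varepsilon_u$, we have $P_u(E)\le e^{\varepsilon_u}P_u'(E)+\delta_u$ with
$$\delta_u=\mathbb E(\eta_uG_1-\varepsilon_u/2)_+\le\eta_ue^{-\varepsilon_u^2/(8\eta_u^2)}=\eta_ue^{-2\min\{\omega,L\}e^u}\le\varepsilon e^{-2\min\{\psi(u),L\}}.$$
The last step uses $\psi(u)\le\omega u$.

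Integrating over $u\ge\gamma$ and using (3) gives
$$P(E)\le e^\varepsilon P'(E)+\Pr[U<\gamma]+\mathbb E\delta_U.$$
By (2), $\Pr[U<\gamma]\le\Pr[\psi(U)<\varepsilon]\le4\varepsilon e^{-L}$. Again by (2), $\mathbb E\delta_U\le\varepsilon(2e^{-L}+e^{-2L})\le3\varepsilon e^{-L}$. The two terms sum to at most $7\varepsilon e^{-L}=\delta$. ∎

### 3.2 Error of the Three Distributions

**Lemma 11.** *The three mechanisms satisfy the upper bounds of Theorem 7.*

*Proof.* **(C)** Use the notation of Lemma 8. The ratio of $h$ to the density of $\mathcal N(m,\sigma^2)$ is nonincreasing, so $X$ is stochastically smaller than that Gaussian. Since $m\le\xi+3$ and $\sigma\le2$,
$$\mathbb E\|Z_{\mathrm C}\|^2\le r_0^2e^{2m+2\sigma^2}=O(e^{2\xi}/\gamma^2).$$
If $\gamma$ was increased to $\mu/\sqrt d$, this is $O(d/\mu^2)$.

**(R)** We have
$$\mathbb E\|Z_{\mathrm R}\|^2=\frac{\alpha d\,\chi'(Kd)}{\chi(\beta)}\,\mathbb EW^{-2\theta}.$$
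Since $H\ge1$ and $g\ge0$, the last expectation is at most $\int_0^\infty w^{-2\theta-1}e^{-\sqrt{w_0/w}}\,dw$. This is finite and independent of $d$. In the three cases, $\chi'(Kd)$ is $O(1)$, $O(\log d)$ and $O(d^{2\theta-1})$, respectively.

**(A)** We have $U\le1+\psi(U)/\omega$. By (2), $\psi(U)\le L+3$ with probability at least $0.9$. Also $\|G\|\le2\sqrt d$ with probability at least $3/4$. The error is thus at most $2\sqrt d\,\sigma_0e^{1+(L+3)/\omega}$, which has the claimed order because $\omega\ge1$. For $\omega\ge3$, (2) also gives $\mathbb Ee^{2U}\le12e^{2+2L/\omega}$. ∎

## 4 Matching Lower Bounds

We use only one consequence of privacy: for adjacent inputs, $P'(E)\ge T(P(E))$, where
$$T(p)=\begin{cases}e^{-\varepsilon}(p-\delta)_+&\text{for }(\varepsilon,\delta)\text{-DP},\\ e^{-\varepsilon}p^\beta&\text{for }(\alpha,\varepsilon)\text{-RDP},\\ \exp\big(-(\sqrt{\ln(1/p)}+\sqrt\rho)^2\big)&\text{for }\rho\text{-zCDP}.\end{cases}$$
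The second line is Hölder's inequality. The third is the supremum of the second over $\alpha$, with $\varepsilon=\alpha\rho$. Each $T$ is continuous, nondecreasing and convex. We write $T^k$ for its $k$-th iterate.

The following lemma reduces an arbitrary mechanism to additive noise. Its proof is in Appendix A.

**Lemma 12.** *Suppose a private mechanism has error less than $A$. Then there is a rotation-invariant measure $\nu$ on $\mathbb R^d$, of total mass at most one, with $\nu(B(0,A))\ge\frac12$ and the following property. The measures $\nu_{x,s}(E)=\nu((E-x)/s)$ satisfy*
$$\nu_{x',s'}(E)\ge T(\nu_{x,s}(E))$$
*for all Borel sets $E$ and all $(x,s)\sim(x',s')$.*

Fix such $A$ and $\nu$ for the rest of the section, and let $F(r)=\nu(B(0,r))$. Changing only the scale $j$ times gives
$$F(re^{-\gamma j})\ge T^j(F(r)).\tag{4}$$
For an integer $k\ge1$, let $V$ be uniform on $B(0,k)$. The pair $(V,1)$ is within $k$ steps of $(0,1)$. This gives the usual packing bound
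$$T^k(1/2)\le\mathbb E\,\nu_{V,1}(B(0,A))\le(A/k)^d.\tag{5}$$

### 4.1 Balls and Half-Cylinders

Shifting and rescaling at the same time gives a stronger form of packing.

**Lemma 13.** *Let $k\ge1$ be an integer and $p=\sup_c\nu(B(c,ke^{-\gamma k}))$. Then $T^k(p)\le e^{-\gamma kd}p$.*

*Proof.* Let $V$ be uniform on $B(0,k)$. The points $(iV/k,e^{\gamma i})$, for $0\le i\le k$, form a path. So every ball $E$ of radius $ke^{-\gamma k}$ satisfies
$$T^k(\nu(E))\le\mathbb E\,\nu_{V,e^{\gamma k}}(E)=\frac{1}{\operatorname{vol}B(0,k)}\int_E\nu\big(B(e^{-\gamma k}y,ke^{-\gamma k})\big)\,dy\le e^{-\gamma kd}p .$$
Take the supremum over $E$. ∎

For pure DP, $T(p)=e^{-\varepsilon}p$, and $p>0$ by (4). The lemma then recovers the packing obstruction that no finite error is possible when $d>\varepsilon/\gamma$.

Now suppose $d\ge2$, and let $a=(d-1)/2$. The function $F$ may jump, so we regularize it:
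$$F^*(r)=\max_{t\ge r}F(t)(r/t)^a.$$
The maximum exists because $F$ is bounded and upper semicontinuous. We have $0<F^*\le1$ and $F\le F^*$, and $F^*(r)/r^a$ is nonincreasing. Write $z=(z_1,z_\perp)$ and define
$$\mathrm{Cyl}(r,k)=\{z:\|z_\perp\|\le r,\ z_1\ge k\}.$$

**Lemma 14.** *For $d\ge2$ and real $r,k>0$,*
$$\nu(\mathrm{Cyl}(r,0))\ge F(r)/2,\qquad \nu(\mathrm{Cyl}(r,k))\le F^*(r)\,(1+k^2/r^2)^{-a/2}.$$

*Proof.* The first bound follows from symmetry.

For a uniformly random unit vector $\Theta$, the norm $\|\Theta_\perp\|$ has density proportional to $w^{d-2}(1-w^2)^{-1/2}$ on $(0,1)$. The second factor is increasing, so
$$\Pr[\Theta_1>0,\ \|\Theta_\perp\|\le w]\le w^{2a}/2.$$
Put $r_1=\sqrt{r^2+k^2}$. Every $z\in\mathrm{Cyl}(r,k)$ has $\|z_\perp\|/\|z\|\le r/\max\{\|z\|,r_1\}$. By rotation invariance,
$$\nu(\mathrm{Cyl}(r,k))\le\frac12\int\Big(\frac r{\max\{\|z\|,r_1\}}\Big)^{2a}d\nu(z)=a\,r^{2a}\int_{r_1}^\infty\frac{F(t)}{t^{2a+1}}\,dt.$$
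Since $F(t)\le F^*(r)(t/r)^a$ for $t\ge r$, the right side is at most $F^*(r)(r/r_1)^a$. ∎

### 4.2 The Three Privacy Notions

Again, each lemma assumes the corresponding parameter range of Theorem 7.

**Lemma 15.** *Under $(\mu^2/2)$-zCDP, $A\ge e^{-9}\min\{\sqrt d/\mu,1/\gamma\}\,e^\xi$, where $\xi=d\gamma^2/\mu^2$.*

*Proof.* Let $\rho=\mu^2/2$. Then $T^k(p)=\exp(-(\sqrt{\ln(1/p)}+k\sqrt\rho)^2)$.

Apply (5) with $k=\lceil\sqrt d/\mu\rceil\le2\sqrt d/\mu$. This gives
$$(A/k)^d\ge\exp\big(-(\sqrt{\ln2}+\sqrt{2d})^2\big)\ge e^{-6d}.$$
Hence $A\ge e^{-6}\sqrt d/\mu$, which proves the claim for $\xi\le3$.

For $\xi>3$, take instead $k=\lceil1/\gamma\rceil$. Then $\gamma k\le2$, and the radius $r=ke^{-\gamma k}$ is at least $e^{-2}/\gamma$. Let $p$ be as in Lemma 13, and let $j\ge0$ be the least integer with $Ae^{-\gamma j}\le r$. By (4), $p\ge T^j(1/2)$, that is,
$$\sqrt{\ln(1/p)}\le\sqrt{\ln2}+j\sqrt\rho.$$
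On the other hand, Lemma 13 gives $2\sqrt{\rho\ln(1/p)}+k\rho\ge\gamma d$. Combining the two,
$$\gamma j\ge\xi-\frac{\gamma k}2-\frac{\gamma\sqrt{2\ln2}}\mu\ge\xi-3>0.$$
Thus $j\ge1$. By the minimality of $j$, we have $A>re^{\gamma(j-1)}\ge e^{\xi-6}/\gamma$. ∎

**Lemma 16.** *Under $(\alpha,\varepsilon)$-RDP, $A$ is $\Omega(\sqrt d)$ if $\theta<\frac12$, $\Omega(\sqrt{d\log d})$ if $\theta=\frac12$, and $\Omega(d^\theta)$ if $\theta>\frac12$. The constants depend only on $\alpha,\varepsilon,\gamma$.*

*Proof.* Fix $r>0$, and let $t\ge r$ attain the maximum defining $F^*(r)$. Compare the adjacent pairs $(0,1)$ and $(-e_1,e^\gamma)$ on the event $\mathrm{Cyl}(t,0)$. By Lemma 14,
$$e^{-\varepsilon}(F(t)/2)^\beta\le\nu\big(\mathrm{Cyl}(te^{-\gamma},e^{-\gamma})\big)\le F^*(te^{-\gamma})(1+t^{-2})^{-a/2}.$$
We have $F(t)=F^*(r)(t/r)^a$ and $F^*(te^{-\gamma})\le F^*(re^{-\gamma})(t/r)^a$. Since $\beta>1$ and $t\ge r$, it follows that
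$$e^{-\varepsilon}2^{-\beta}F^*(r)^\beta\le F^*(re^{-\gamma})(1+t^{-2})^{-a/2}.\tag{6}$$

Apply (6) at the radii $r_j=Ae^{-\gamma j}=A\beta^{-\theta j}$, with maximizers $t_j$. Put $y_j=-\ln F^*(r_j)\ge0$ and $c=\varepsilon+\beta\ln2$. Then $y_0\le\ln2$ and
$$y_{j+1}\le\beta y_j+c-\tfrac a2\ln(1+t_j^{-2}).$$
Divide by $\beta^{j+1}$ and sum. For every $n\ge0$,
$$\beta^{-n}y_n+\frac a{2\beta}\sum_{j<n}\beta^{-j}\ln(1+t_j^{-2})\le C_3,\qquad\text{where } C_3=\ln2+\frac c{\beta-1}.\tag{7}$$

If $a<C_3$, then $d$ is bounded, and (5) with $k=1$ proves the claim. Otherwise, let $J$ be the largest integer with $C_3\beta^J\le a$. Then $\beta^J=\Theta(d)$.

For $j\le J$, inequality (7) has two consequences.

- It gives $y_j\le a$. Hence $(t_j/r_j)^a=F(t_j)e^{y_j}\le e^a$, so $t_j\le er_j$.
- It gives $\ln(1+t_j^{-2})\le2\beta$. Since $\ln(1+u)\ge u/(1+u)$, we get $\ln(1+t_j^{-2})\ge e^{-2\beta}t_j^{-2}$.

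Substituting both into (7) with $n=J+1$ yields
$$A^2\ge\frac{a}{2\beta C_3\,e^{2\beta+2}}\sum_{j=0}^J\beta^{(2\theta-1)j}.$$
In the three cases, the sum is $\Theta(1)$, $\Theta(\log d)$ and $\Theta(d^{2\theta-1})$, respectively. ∎

**Lemma 17.** *Under $(\varepsilon,\delta)$-DP, $A=\Omega\big(\varepsilon^{-1}\sqrt{d\ell}\,(\varepsilon/\delta)^{\gamma/\varepsilon}\big)$, with an absolute constant.*

*Proof.* Let $\Lambda=\ln(\varepsilon/\delta)$ and $\omega=\varepsilon/\gamma$. Then $\ell=\min\{\omega,\Lambda\}\ge1$ and $a\ge2\ell$. Summing a geometric series gives $T^i(p)\ge e^{-\varepsilon i}p-e^{-\Lambda}$. Set
$$k=\Big\lceil\frac{\ell}{4\varepsilon}\Big\rceil,\qquad j=\Big\lfloor\frac{\Lambda-\ell/4-4}{\varepsilon}\Big\rfloor,\qquad r=Ae^{-\gamma j}.$$
Here $j\ge0$ because $\Lambda\ge\ln1000$. Also $\varepsilon k\le\ell/4+1$. By (4),
$$F(r)\ge\tfrac12e^{-\varepsilon j}-e^{-\Lambda}\ge4e^{\varepsilon k-\Lambda}.\tag{8}$$

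Let $t\ge r$ attain the maximum defining $F^*(r)$. Then $F^*(t)=F(t)\ge F(r)(t/r)^a$. We claim that $t\le2er$.

- If $\ell=\Lambda$, then (8) gives $(t/r)^a\le e^\Lambda\le e^a$.
- If $\ell=\omega$, apply (4) at radius $t$ with $i=\lceil\ln(t/r)/\gamma\rceil$ steps. Together with (8), this gives $F(t)\le2e^{\varepsilon i}F(r)\le2e(t/r)^\omega F(r)$. Hence $(t/r)^{a-\omega}\le2e$, and $a-\omega\ge1$.

Now shift $k$ times in the direction $-e_1$. By (8) and Lemma 14,
$$\tfrac14e^{-\varepsilon k}F(t)\le T^k(F(t)/2)\le\nu(\mathrm{Cyl}(t,k))\le F(t)(1+k^2/t^2)^{-a/2}.$$
So $\ln(1+k^2/t^2)\le2(\varepsilon k+\ln4)/a\le6\ell/a\le3$. It follows that $k^2/t^2=O(\ell/a)$, and therefore
$$r\ge\frac t{2e}=\Omega\big(\sqrt{d\ell}/\varepsilon\big).$$
Finally, $A=re^{\gamma j}$ and $\gamma j\ge(\Lambda-\ell/4-5)/\omega\ge\Lambda/\omega-6$. ∎

## A Deferred Proofs

Let $I=\Phi'\circ\Phi^{-1}$. This function vanishes at $0$ and $1$, is symmetric about $\frac12$, and satisfies $I''=-1/I$. Standard Gaussian tail estimates give $p\sqrt{\ln(2/p)}\le C\,I(p)$ for $p\le\frac12$.

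*Proof of Fact 4.* As in [10], we integrate an infinitesimal privacy loss. Let $Y=\langle\nabla\ln f(Z),v\rangle$ and $\pi(t)=\Pr[Z+tv\in E]$. Then $\mathbb EY=0$ and
$$\pi'(t)=-\mathbb E[Y\mathbf 1\{Z+tv\in E\}].$$
For an event $E'$ of probability $p$, Jensen's inequality conditioned on $E'$ gives
$$\mathbb E[|Y|\mathbf 1_{E'}]\le\|Y\|_{\psi_2}\,p\sqrt{\ln(2/p)}.$$
Apply this to $\{Z+tv\in E\}$ or to its complement, whichever is less likely. We obtain $|\pi'|\le C\|Y\|_{\psi_2}I(\pi)$.

If $E$ or its complement has measure zero, there is nothing to prove. Otherwise $0<\pi<1$, and the inequality says that $\Phi^{-1}\circ\pi$ is $C\|Y\|_{\psi_2}$-Lipschitz. ∎

*Proof of Fact 5.* By log-concavity, the likelihood ratio of $X+\lambda$ to $X$ is monotone. By the Neyman–Pearson lemma, it suffices to consider half-lines. So we must show that $\Phi^{-1}\circ F_X$ is $(1/\sigma)$-Lipschitz, where $F_X$ is the distribution function of $X$. This is a one-dimensional form of Caffarelli's contraction theorem [5], and it has a short proof.

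Let $J=\sigma\,h\circ F_X^{-1}$. We need $J\le I$. The function $J$ is $C^1$ on $(0,1)$ and tends to zero at both ends. Except at finitely many points,
$$J''=\frac{\sigma^2\,(\ln h)''\circ F_X^{-1}}{J}\ge-\frac1J.$$
Suppose $J>I$ on some maximal open interval. There $J''\ge-1/J>-1/I=I''$, so $J-I$ is convex. It also vanishes at the endpoints of the interval, which is a contradiction. ∎

*Proof of Lemma 12.* Let $M$ be the mechanism. For an integer $n$, independently draw $x$ uniformly from $[-n,n]^d$, $\ln s$ uniformly from $[-n,0]$, and a uniformly random orthogonal matrix $O$. Let $\nu_n$ be the law of $O^{-1}(M(x,s)-x)/s$.

Pass to a subsequence that converges vaguely to some $\nu$. This measure is rotation invariant and has mass at most one. Since $B(0,A)$ is compact, $\nu(B(0,A))\ge\frac12$.

Fix $(v,e^\lambda)\sim(0,1)$ and a continuous, compactly supported function $\varphi:\mathbb R^d\to[0,1]$. Put $x'=x+sOv$ and $s'=e^\lambda s$, so that $(x',s')\sim(x,s)$. Apply privacy to the superlevel sets of $y\mapsto\varphi(O^{-1}(y-x)/s)$. Then average over the level and over $(x,s,O)$. By the convexity of $T$,
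$$\mathbb E\,\varphi\Big(v+e^\lambda O^{-1}\frac{M(x',s')-x'}{s'}\Big)\ge T\Big(\int\varphi\,d\nu_n\Big).$$

We have $\|x'-x\|\le1$ and $|\lambda|\le\gamma$. So the total variation distance between the laws of $(x',s',O)$ and $(x,s,O)$ tends to zero as $n\to\infty$. The left side above is therefore $\int\varphi(v+e^\lambda z)\,d\nu_n(z)+o(1)$. Taking the limit gives
$$\int\varphi\,d\nu_{v,e^\lambda}\ge T\Big(\int\varphi\,d\nu\Big).$$
Such functions $\varphi$ approximate every Borel indicator in $L^1(\nu+\nu_{v,e^\lambda})$. This proves the claim for $(0,1)$ and $(v,e^\lambda)$. Every ordered adjacent pair is a translated and rescaled copy of such a pair. ∎

## B Another Mechanism for Rényi Privacy

The constants in Lemma 9 are not meant for practical use. Below the phase transition, the multivariate Student's T distribution has a closed-form privacy bound that does not involve $d$. Its one-dimensional version was proposed for pure DP in [4].

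**Claim 18.** *Let $Z=G/\sqrt\tau$, where $\tau$ has the Gamma distribution with shape $n/2$ and rate $n\sigma^2/2$. If both logarithms below have positive arguments, then $x+sZ$ is $(\alpha,\varepsilon)$-RDP in every dimension, with*
$$\varepsilon=\max_{\lambda=\pm\gamma}\left\{-n\lambda-\frac n{2(\alpha-1)}\ln\Big(\alpha-(\alpha-1)e^{2\lambda}-\frac{\alpha(\alpha-1)}{n\sigma^2}\Big)\right\}.$$

*Proof.* Let $s'=e^\lambda s$. Revealing the precision $\tau/s^2$ can only increase the divergence. On the two inputs, this precision is Gamma distributed with shape $n/2$ and rates $n\sigma^2s^2/2$ and $n\sigma^2s'^2/2$. Fact 3, the bound $\|x-x'\|\le s$, and a Gamma integral give
$$R(p\|p')^\alpha\le e^{-n(\alpha-1)\lambda}\Big(\alpha-(\alpha-1)e^{2\lambda}-\frac{\alpha(\alpha-1)}{n\sigma^2}\Big)^{-n/2}.$$
The logarithm of the right side is convex in $\lambda$, so it is largest at $\lambda=\gamma$ or $\lambda=-\gamma$. ∎

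Fix $\alpha$ and $\sigma$, take $n=1/\gamma$, and let $\gamma\to0$. Then $\varepsilon\to\alpha/(2\sigma^2)$, and the variance per coordinate, $\sigma^2n/(n-2)$, tends to $\sigma^2$. These are the parameters of the Gaussian mechanism. The Laplace limit of [10] thus has a Gaussian counterpart, with a rate of convergence of these parameters that is independent of the dimension.
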